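# The Running Average of the Dual Subgradient Method Need Not Converge

Claude

*Autonomous unpublished manuscript*

***Abstract*—The dual subgradient method recovers a primal solution by averaging minimisers of the Lagrangian. We ask whether this average has a limit, and show that it need not. We give a linear program with two or more constraints and an irrational parameter in which, for every constant step size α ≤ 1 and almost every initial multiplier, every optimal point is a limit point of the average, although no tie ever occurs. Any other averaging scheme that is fixed in advance, and whose largest weight tends to zero, diverges for some value of the parameter. Suppose instead that the multipliers are refreshed at i.i.d. bounded intervals, equal to one slot with probability strictly between 0 and 1. Then, for small α, the limit set is almost surely the whole optimal set, from every initial multiplier outside a countable union of hyperplanes. For step sizes $k^{-\rho}$, $0<\rho\le1$, we give a rational linear program whose average diverges for every initial multiplier and all multiplier errors below a fixed fraction of the step size. In linear programs the minimisers are taken to be vertices.**

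***Index Terms*—subgradient methods, primal recovery, approximate multipliers, unsynchronised updates, circle rotations.**

## I. Introduction

In this paper we ask whether the running average of the primal points produced by the dual subgradient method converges. We consider the classical method and its extension by Valls and Leith [1], in which the Lagrangian is minimised at an approximation of the current multipliers.

In a scheduling problem the elements of the running average are the fractions of time spent on each action, so its limit is the allocation that users receive in the long run. In [1] the average is described as converging to a feasible point for every constant step size α. What the bounds there give is that its *limit points* are feasible and nearly optimal. The two statements are easily separated by breaking ties maliciously. Without ties, however, one might expect a bounded, time-invariant recursion to settle on one allocation.

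We show that it may instead approach every optimal allocation infinitely often. This happens in a simple time-sharing problem with an irrational parameter, for every $\alpha\le1$ and almost every initial multiplier. The cost and the constraint violation converge at rate $O(1/k)$, yet each user's share of the slots has lower limit 0 and upper limit 1. No vanishing averaging weights fixed in advance remove the effect for all values of the parameter. Two constraints and irrational data are both needed for divergence at small constant step sizes, when the problem is linear, the multipliers are exact and ties are broken in a fixed order.

We then turn to approximate multipliers. The oscillation survives random bounded refresh intervals of the kind described in Section IV. With a constant step size, some sequence of arbitrarily small errors always restores convergence. With polynomially diminishing step sizes even this fails.

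### A. Related Work

Primal recovery by averaging goes back to Shor [2]. More general weights were studied by Sherali and Choi [3], Larsson *et al.* [4] and Gustavsson *et al.* [5]. These works use diminishing step sizes and prove convergence to the optimal *set*. Nedić and Ozdaglar [6] bound the cost and the constraint violation for a constant step size, and [1] extends such bounds to approximate multipliers. None of these results decides whether the average has a limit when the optimum is not unique.

The closest negative results that we know concern other algorithms. Bolte *et al.* [7] show that the Frank–Wolfe iterates may not converge, and Moon [8] shows that fictitious play in zero-sum games may not converge to a point.

Our main example is an instance of herding [9], so it also shows that herding need not have a limiting sample distribution. With two constraints it is a piecewise translation of the plane with four pieces. Volk [10] studies visit frequencies for $d+1$ pieces in $\mathbb{R}^d$, where they are fixed by the translation vectors. The idea that ever longer stays near different invariant sets destroy time averages is that of Bowen's example, see Takens [11]. Andersson and Guihéneuf [12] obtain such behaviour from irrational flows with stopping points.

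### B. Notation

Vectors are in bold, and $x^{(j)}$ is element $j$ of $\boldsymbol{x}$. The relation $\preceq$ and the positive part $[\cdot]^+$ act element-wise. The probability simplex in $\mathbb{R}^m$ is $\Delta$. We write $\|t\|_{\mathbb T}$ for the distance from $t$ to the nearest integer and $\equiv$ for equality modulo 1. Iterations are also called slots.

## II. Preliminaries

### A. Problem Setup

Problem $P$ is to minimise $f(\boldsymbol z)$ over $\boldsymbol z\in C$ subject to $\boldsymbol g(\boldsymbol z)\preceq\mathbf 0$. Here $f,g^{(1)},\dots,g^{(m)}$ are finite convex functions on a Euclidean space and $C$ is compact and convex. We assume the Slater condition: $\boldsymbol g(\bar{\boldsymbol z})\prec\mathbf 0$ for some $\bar{\boldsymbol z}\in C$. The optimal set is $C^\star$, the Lagrangian is $L(\boldsymbol z,\boldsymbol\lambda)=f(\boldsymbol z)+\boldsymbol\lambda^T\boldsymbol g(\boldsymbol z)$, and the dual function is $q(\boldsymbol\lambda)=\min_{\boldsymbol z\in C}L(\boldsymbol z,\boldsymbol\lambda)$. We call $P$ a linear program when $f$ and $\boldsymbol g$ are affine and $C$ is a polytope.

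### B. Subgradient Method & Running Average

Starting from $\boldsymbol\lambda_1\succeq\mathbf 0$, the method of [1] performs the updates

$$\boldsymbol z_k\in\arg\min_{\boldsymbol z\in C}L(\boldsymbol z,\boldsymbol\mu_k),\qquad \boldsymbol\lambda_{k+1}=[\boldsymbol\lambda_k+\alpha\boldsymbol g(\boldsymbol z_k)]^+,\tag{1}$$

where $\boldsymbol\mu_k\succeq\mathbf 0$ and $\|\boldsymbol\lambda_k-\boldsymbol\mu_k\|_\infty\le\alpha\sigma_0$. The multipliers are *exact* if $\boldsymbol\mu_k=\boldsymbol\lambda_k$ for all $k$. In that case the sequence $\boldsymbol\lambda_k$ is bounded [6, Lemma 3].

In a linear program $\boldsymbol z_k$ is always a vertex of $C$. Ties between vertices are broken arbitrarily unless we say otherwise. The running average and its weighted versions are

$$\boldsymbol z_k^\diamond:=\frac1k\sum_{i=1}^k\boldsymbol z_i,\qquad \boldsymbol z_k^{\beta}:=\frac{\sum_{i=1}^k i^\beta\boldsymbol z_i}{\sum_{i=1}^k i^\beta},\quad\beta>-1.$$

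### C. A Time-Sharing Problem

In each slot a transmitter serves one of $m\ge2$ users, at either high or low power. Each user requires high power in at least a fraction $\theta\in(0,1)$ of its own slots. Minimising the use of high power gives problem $P^\theta$:

$$\begin{aligned}\underset{\boldsymbol z=(\boldsymbol u,\boldsymbol v)\in C}{\text{minimise}}\quad&\sum_{j=1}^m u^{(j)}\\ \text{subject to}\quad& g^{(j)}(\boldsymbol z):=\theta\,(u^{(j)}+v^{(j)})-u^{(j)}\le0,\quad j=1,\dots,m,\end{aligned}$$

where $C$ is the probability simplex in $\mathbb{R}^{2m}$. The Slater condition holds at $u^{(j)}=1/m$. Since $f=\theta-\sum_jg^{(j)}$ on $C$, the optimal value is θ and

$$C^\star=\{\boldsymbol z(\boldsymbol p):\boldsymbol p\in\Delta\},\qquad \boldsymbol z(\boldsymbol p):=(\theta\boldsymbol p,(1-\theta)\boldsymbol p).$$

Moreover $L(\boldsymbol z,\boldsymbol\lambda)=\theta+\sum_j(\lambda^{(j)}-1)g^{(j)}(\boldsymbol z)$. Put

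$$x_k^{(j)}:=\frac{\lambda_k^{(j)}-1}{\alpha},\qquad \phi(x):=\max\Big\{\frac x\theta,\frac{-x}{1-\theta}\Big\},\qquad J:=(\theta-1,\theta),$$

so that $\phi(x)<\ell$ exactly when $x\in\ell J$. The smaller value of $L$ at the two vertices belonging to user $j$ is $\theta-\alpha\theta(1-\theta)\phi(x^{(j)})$. With exact multipliers, (1) therefore serves a user with the largest $\phi(x_k^{(j)})$. It leaves the other elements of $\boldsymbol x_k$ unchanged, and applies to element $j$ the map

$$T(x):=\begin{cases}x+\theta-1,&x>0\quad\text{(high power)},\\ x+\theta,&x<0\quad\text{(low power)}.\end{cases}$$

A multiplier decreases only when it exceeds 1, so the projection in (1) is inactive if $\alpha\le1$.

Call $x$ *regular* if $x\ne0$ and $x+n\theta\notin\mathbb Z$ for all integers $n\ge1$. Call $\boldsymbol\lambda_1$ regular if every $x_1^{(j)}$ is. The irregular $\boldsymbol\lambda_1$ form a countable union of hyperplanes. If θ is irrational and α is rational, the usual choice $\boldsymbol\lambda_1=\mathbf 0$ is regular.

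The orbit of a regular $x$ under $T$ never meets 0. It moves monotonically towards $J$, enters $J$ within $1+|x|/\min\{\theta,1-\theta\}$ steps, and stays there. On $J$, viewed as a circle of length one, $T$ is the rotation by θ.

Finally, let $p_k^{(j)}$ be the fraction of the first $k$ slots given to user $j$. When the projection is inactive and $\boldsymbol x_k$ is bounded,

$$\|\boldsymbol z_k^\diamond-\boldsymbol z(\boldsymbol p_k)\|_\infty=\|\boldsymbol g(\boldsymbol z_k^\diamond)\|_\infty=\frac{\|\boldsymbol x_{k+1}-\boldsymbol x_1\|_\infty}{k}=O(1/k).\tag{2}$$

So the average approaches $C^\star$, and its limit points correspond to those of $\boldsymbol p_k$.

## III. Subgradient Method With Exact Multipliers

Each user advances along its own orbit of $T$, and the method only decides how these orbits are interleaved. The following lemma identifies times at which the interleaving is known exactly. For regular $x$ let $N(x,\ell)$ be the least $n\ge0$ with $T^nx\in\ell J$. It is finite when θ is irrational.

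**Lemma 1.** *Consider $P^\theta$ with θ irrational, exact multipliers, $0<\alpha\le1$ and $\boldsymbol\lambda_1$ regular. For $\ell>0$ let $N^{(j)}(\ell):=N(x_1^{(j)},\ell)$ and $K(\ell):=\sum_jN^{(j)}(\ell)$. Then user $j$ receives exactly $N^{(j)}(\ell)$ of the first $K(\ell)$ slots.*

That is, a user whose multiplier has come close to its optimal value 1 must wait until all the others have come as close. The shares at time $K(\ell)$ are thus ratios of hitting times. For a random initial point these times are independent and do not concentrate as $\ell\to0$. This leads to our main result.

**Theorem 1.** *Consider $P^\theta$ with any irrational θ, exact multipliers and $0<\alpha\le1$. For Lebesgue almost every $\boldsymbol\lambda_1$, the minimiser $\boldsymbol z_k$ is unique for every $k$, and the set of limit points of $\boldsymbol z_k^\diamond$ is the whole of $C^\star$.*

*Proof:* See the appendix, which contains all the proofs. ■

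Observe that reducing α does not reduce the oscillation. Since $C^\star$ has dimension $m-1$, the limit set can also have any dimension.

Theorem 1 says nothing about a particular initial multiplier. For badly approximable θ we can treat all regular ones.

**Theorem 2.** *Suppose $\kappa:=\inf_{r\ge1}r\|r\theta\|_{\mathbb T}>0$, where $r$ ranges over the integers, and let $\delta:=\kappa^2/(4m)$. Consider $P^\theta$ with exact multipliers, $0<\alpha\le1$ and any regular $\boldsymbol\lambda_1$. Then for each user there are infinitely many $k$ such that it receives all slots $i$ with $k\le i<(1+\delta)k$. Consequently $\boldsymbol z_k^\beta$ diverges for every $\beta>-1$.*

For example, with $m=2$, $\theta=(\sqrt5-1)/2$ and $\boldsymbol\lambda_1=\mathbf 0$, the running average diverges for every rational $\alpha\le1$. The next theorem shows that other choices of weights cannot solve the problem in general.

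**Theorem 3.** *Let $\omega_{k,i}\ge0$ satisfy $\sum_{i=1}^k\omega_{k,i}=1$ and $\bar\omega_k:=\max_i\omega_{k,i}\to0$. There is an irrational θ with the following property. For $P^\theta$ with exact multipliers, every $0<\alpha\le1$ and almost every $\boldsymbol\lambda_1$,*

$$\limsup_{k\to\infty}\sum_{i=1}^k\omega_{k,i}\big(u_i^{(j)}+v_i^{(j)}\big)=1,\qquad j=1,\dots,m.$$

*In particular, $\sum_{i=1}^k\omega_{k,i}\boldsymbol z_i$ diverges.*

The example cannot be made rational, nor reduced to one constraint.

**Proposition 1.** *Consider a linear program with exact multipliers, and let $\boldsymbol z_k$ be the first minimising vertex in a fixed list. Then $\boldsymbol z_k^\diamond$ converges for every $\boldsymbol\lambda_1$ if either (i) $\boldsymbol g$ is rational at every vertex, or (ii) $m=1$ and α is sufficiently small.*

Rounding θ only helps asymptotically. In a run without ties the first $k$ decisions are locally constant in θ, so a close rational approximation reproduces any finite number of the swings in Theorem 1.

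## IV. Unsynchronised Updates

The runs above are deterministic, and one might hope that random delays would average the oscillation out. Suppose that time is divided into *frames*. At the start of a frame we set $\boldsymbol\mu_k=\boldsymbol\lambda_k$ and compute $\boldsymbol z_k$. Both are then held for the rest of the frame, while $\boldsymbol\lambda_k$ is updated in every slot.

The length $G$ of each frame is drawn after $\boldsymbol z_k$ is chosen, independently of the past, from a fixed distribution on $\{1,\dots,\tau\}$. In $P^\theta$ these are approximate multipliers with $\sigma_0=\tau-1$. The rule in [1, Section V], which refreshes with probability $1/5$ in each slot, has this form if a refresh is forced after $\tau\ge2$ slots.

**Theorem 4.** *Consider $P^\theta$ with any irrational θ and the updates just described. Suppose $0<\Pr(G=1)<1$ and $0<\alpha\le1/\tau$. For every regular $\boldsymbol\lambda_1$, with probability one, the set of limit points of $\boldsymbol z_k^\diamond$ is the whole of $C^\star$.*

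Randomness therefore strengthens the conclusion of Theorem 1, which now holds from every regular initial multiplier.

It is natural to ask for a problem that diverges under *all* admissible errors. With a constant step size there is none.

**Proposition 2.** *For every problem $P$, every $\alpha>0$, $\sigma_0>0$ and $\boldsymbol\lambda_1$, there is a run of (1) with $\|\boldsymbol\lambda_k-\boldsymbol\mu_k\|_\infty\le\alpha\sigma_0$ for which $\boldsymbol z_k^\diamond$ converges.*

## V. Diminishing Step Sizes

Propositions 1(i) and 2 both fail when α is replaced in (1) by a diminishing step size $\alpha_k$. Consider problem $P^d$:

$$\underset{\boldsymbol z\in C}{\text{minimise}}\quad z^{(1)}+z^{(2)}\qquad\text{subject to}\quad \tfrac2{11}-z^{(1)}\le0,\quad\tfrac4{11}-z^{(2)}\le0,$$

where $C$ is the convex hull of $(0,0,0)$, $(1,0,0)$, $(0,1,0)$ and $(1,1,1)$. Two links must each be on for a given fraction of the time, and $z^{(3)}$ records how often both are on. The Slater condition holds, and $C^\star=\{(\frac2{11},\frac4{11},t):0\le t\le\frac2{11}\}$.

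**Theorem 5.** *Let $\alpha_k>0$ satisfy $\sum_k\alpha_k=\infty$ and $k(1-\alpha_{k+1}/\alpha_k)\to\rho>0$. In $P^d$, for every $\boldsymbol\lambda_1$ and every sequence of multipliers with $\|\boldsymbol\lambda_k-\boldsymbol\mu_k\|_\infty\le\alpha_k/40$, the average $\boldsymbol z_k^\beta$ diverges for every $\beta>-1$.*

The theorem covers exact multipliers and the step sizes $\alpha_k=k^{-\rho}$, $0<\rho\le1$. For $\rho<1$ it includes Shor's average, whose weights are the step sizes. The constant $1/40$ is only a normalisation: multiplying $f$ and $\boldsymbol g$ by an integer $M\ge40\sigma_0$ gives a problem for which errors up to $\alpha_k\sigma_0$ are allowed.

The mechanism differs from that of Section III. Each link follows an almost periodic on–off pattern, and the shrinking step size makes the relative phase of the two patterns drift at a rate of order $1/k$.

## VI. Conclusions

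The guarantees for primal averaging in dual subgradient methods are statements about a set, and in general they cannot be improved to convergence to a point. In a small linear program the limit set can be the entire optimal set, both with exact multipliers and with randomly refreshed ones. We have not treated additive i.i.d. noise in the multipliers, nor the weights $1/i$ combined with diminishing step sizes.

## Appendix

### A. Proof of Lemma 1

Suppose that each user $j$ has received at most $N^{(j)}(\ell)$ slots so far, and that some user has received fewer. That user has $\phi\ge\ell$, while any user that has received exactly $N^{(j)}(\ell)$ slots has $\phi<\ell$. The next slot therefore goes to a user that has not yet reached its number. The claim follows by induction. ■

### B. Auxiliary Results

Let $b_s/d_s$ be the continued fraction convergents of the irrational number θ, in lowest terms, and let $\epsilon_s:=|d_{s-1}\theta-b_{s-1}|$. It is classical [13] that, for $s\ge2$,

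$$\frac1{2d_s}<\epsilon_s<\frac1{d_s},\qquad \|r\theta\|_{\mathbb T}\ge\epsilon_s\quad\text{for }1\le r<d_s.\tag{3}$$

We use two consequences, for large $s$.

**(R1)** *Among any $d_s$ consecutive points of an orbit $y+n\theta$, at least one and at most six lie in a given open arc of length $3/d_s$.*

Indeed $|\theta-b_s/d_s|<d_s^{-2}$, so the points are at distance less than $1/d_s$ from the corresponding points of a complete grid of spacing $1/d_s$. The closed middle third of the arc contains a grid point, which gives the lower bound. For the upper bound, the points are $\epsilon_s$-separated and $3/d_s<6\epsilon_s$.

**(R2)** *If $\ell\le\epsilon_s$ and $0\le n<d_s$, the set $\{x\in J:N(x,\ell)=n\}$ has measure ℓ.*

Indeed the arcs $\ell J-n\theta$, $0\le n<d_s$, are disjoint by (3).

Write $\boldsymbol N(\boldsymbol x,\ell)$ for the vector with elements $N(x^{(j)},\ell)$.

**Lemma 2.** *Let $\ell_s\to0$, $A_s\subseteq\mathbb Z^m$ and $c>0$. Suppose $\{\boldsymbol x\in J^m:\boldsymbol N(\boldsymbol x,\ell_s)\in A_s\}$ has measure at least $c$ for all large $s$. Then for almost every $\boldsymbol x\in\mathbb R^m$ there is $\boldsymbol h\in\mathbb Z^m$ such that $\boldsymbol N(\boldsymbol x,\ell_s)-\boldsymbol h\in A_s$ for infinitely many $s$.*

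*Proof:* Let $E$ be the set of points with regular elements that have the stated property. By the reverse Fatou lemma, $E\cap J^m$ has measure at least $c$.

For regular $x$ we have $N(x,\ell)=N(Tx,\ell)+1$ as soon as $\ell\le\phi(x)$. Applying $T$ to one element of $\boldsymbol x$ therefore does not affect membership of $E$. So the indicator of $E\cap J^m$ is invariant, up to null sets, under rotation by θ in each coordinate. Its non-constant Fourier coefficients vanish, and hence $E\cap J^m$ has full measure in $J^m$.

Any point with regular elements is brought into $J^m$ by finitely many applications of $T$ to its elements. The resulting translation belongs to a countable set, so the complement of $E$ is null. ■

**Lemma 3.** *Let $\beta>-1$ and $\delta>0$. If the mean of $a_1,\dots,a_k$ with weights $i^\beta$ tends to $a$, then so does the mean with the same weights over the window $k\le i<(1+\delta)k$.*

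*Proof:* We have $\sum_{i<k}i^\beta(a_i-a)=o(k^{\beta+1})$, and likewise with $(1+\delta)k$ in place of $k$. Subtract, and divide by the weight of the window, which is of order $k^{\beta+1}$. ■

### C. Proof of Theorem 1

For regular $\boldsymbol\lambda_1$, a tie requires $\phi(T^nx_1^{(j)})=\phi(T^{n'}x_1^{(j')})$ for some $n,n'$ and $j\ne j'$. This confines $\boldsymbol x_1$ to a countable union of hyperplanes.

Fix $\boldsymbol p\in\Delta$ and an integer $M\ge1$. Take $\ell_s=\epsilon_s$, and let $A_s$ be the set of $\boldsymbol n\in\mathbb Z^m$ with

$$p^{(j)}\frac{d_s}2\le n^{(j)}<\Big(p^{(j)}+\frac1M\Big)\frac{d_s}2,\qquad j=1,\dots,m.$$

Each $n^{(j)}$ has at least $d_s/(2M)-1$ possible values, all in $[0,d_s)$. By (R2) and (3), Lemma 2 applies with $c=(5M)^{-m}$.

Hence, for almost every $\boldsymbol x_1$, there are infinitely many $s$ for which

$$N^{(j)}(\epsilon_s)=\frac{d_s}2\big(p^{(j)}+t_s^{(j)}\big)+h^{(j)},\qquad 0\le t_s^{(j)}<\frac1M,$$

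for all $j$, with $\boldsymbol h$ independent of $s$. Along these $s$ we have $K(\epsilon_s)\to\infty$, and Lemma 1 gives

$$\|\boldsymbol p_{K(\epsilon_s)}-\boldsymbol p\|_\infty\le \frac mM+o(1).$$

Now let $M$ range over the positive integers and $\boldsymbol p$ over a countable dense subset of Δ. For almost every $\boldsymbol x_1$ the limit set of $\boldsymbol p_k$, being closed, equals Δ. Equation (2) completes the proof. ■

### D. Proof of Theorem 2

Given a small ℓ, let $d_s$ be the first denominator that is at least $3/\ell$. From $\kappa/d_{s-1}\le\epsilon_s<1/d_s$ we get $d_s<3/(\kappa\ell)$. Each orbit enters $J$ after a number of steps independent of ℓ, and by (R1) it then meets $\ell J$ within $d_s$ steps. So for all small ℓ,

$$K(\ell)\le\frac{4m}{\kappa\ell}.\tag{4}$$

Fix a user $j$ and write $x=x_1^{(j)}$. The sequence $\phi(T^nx)$ is positive with infimum zero. There are thus infinitely many $n$ for which $\ell:=\phi(T^nx)$ is smaller than all earlier terms, and these values of ℓ tend to zero.

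For such an $n$ we have $N^{(j)}(\ell)>n$. By Lemma 1, user $j$ is served for the $(n+1)$-th time in some slot $k$ with $n<k\le K(\ell)$. In that slot it has $\phi=\ell$, so every other user has $\phi\le\ell$.

User $j$ then keeps the transmitter at least until the first $r\ge1$ with $\phi(T^{n+r}x)\le\ell$. Both $T^nx$ and $T^{n+r}x$ lie in the closure of $\ell J$, so $\kappa/r\le\|r\theta\|_{\mathbb T}\le\ell$. Together with (4) this gives $r\ge\kappa/\ell\ge\delta k$, which is the first claim.

If $\boldsymbol z_k^\beta$ converged, Lemma 3 would force the limiting share of every user to be 1. This is impossible for $m\ge2$. ■

### E. Proof of Theorem 3

We choose the partial quotients of θ one at a time. Given $d_s$, pick an integer $H_s\ge d_s$ with $d_s\bar\omega_{H_s}\le1/s$. Then take the next partial quotient so large that $d_{s+1}\ge8H_s$.

Let $\ell_s=\epsilon_s/2$. By (R2) and (3), the set $\{x\in J:N(x,\ell_s)<d_s\}$ has measure $d_s\ell_s\in(\frac14,\frac12)$.

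Next write any $0\le n<H_s$ as $n=ad_s+r$ with $0\le r<d_s$. The arc $\ell_sJ-n\theta$ is the arc $\ell_sJ-r\theta$ shifted by at most

$$a\epsilon_{s+1}<\frac{H_s}{d_sd_{s+1}}\le\frac1{8d_s}.$$

So $\{x\in J:N(x,\ell_s)<H_s\}$ is covered by $d_s$ arcs of length $\ell_s+1/(4d_s)$, and has measure less than $3/4$.

Fix a user $j$. Lemma 2 applies, with $c=4^{-m}$, to

$$A_s=\{\boldsymbol n: n^{(j)}\ge H_s,\ n^{(j')}<d_s\text{ for all }j'\ne j\}.$$

For almost every $\boldsymbol x_1$ there is therefore a constant $D$ such that, for infinitely many $s$, we have $N^{(j)}(\ell_s)\ge H_s-D$ and $N^{(j')}(\ell_s)<d_s+D$ for $j'\ne j$. Since $H_s\le K(\ell_s)+D$, Lemma 1 shows that the other users receive at most $m(d_s+D)$ of the first $H_s$ slots. In the average with index $k=H_s$ these slots have total weight at most $m(d_s+D)\bar\omega_{H_s}$, which tends to zero. ■

### F. Proof of Proposition 1

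The pair $(\boldsymbol z_k,\boldsymbol\lambda_{k+1})$ is a function of $\boldsymbol\lambda_k$. If a multiplier vector ever repeats, the run is eventually periodic and the average converges.

(i) Let $D$ be a common denominator of the values of $\boldsymbol g$ at the vertices. Each $\lambda_k^{(j)}$ is bounded and lies in $\frac\alpha D\mathbb Z$ or in $\lambda_1^{(j)}+\frac\alpha D\mathbb Z$. So a repetition occurs.

(ii) The function $q$ is concave and piecewise linear, and by the Slater condition its set of maximisers is a compact interval $[a,b]$. The supergradient $g(\boldsymbol z_k)$ takes finitely many values. It is positive for $\lambda_k<a$, zero for $a<\lambda_k<b$, and negative for $\lambda_k>b$. Hence $\lambda_k$ eventually stays within $\alpha\max_C|g|$ of $[a,b]$.

Suppose there is no repetition. Then $\lambda_k$ avoids $(a,b)$ and takes each of the values $0,a,b$ at most once. For small α and large $k$, the projection is thus inactive and $\lambda_k$ lies in the interior of a linear piece of $q$ adjacent to $[a,b]$.

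The set of minimising vertices is constant on the interior of a piece. So at most two vertices are eventually used, with values of $g$ of opposite signs. The partial sums of $g(\boldsymbol z_k)$ are bounded, which determines the limiting frequencies of these two vertices. ■

### G. Proof of Theorem 4

*Step 1: independent orbits.* Give each user its own i.i.d. sequence of frame lengths $G_1,G_2,\dots$, and use the next length in this sequence whenever that user is selected. This does not change the law of the run. After $i$ of its own frames a user has received $S_i=G_1+\dots+G_i$ slots, and its element of $\boldsymbol x$ is $X_i$, where

$$X_0=x_1^{(j)},\qquad X_i=X_{i-1}+G_i\big(\theta-\mathbf 1\{X_{i-1}>0\}\big).$$

The projection is inactive because $\alpha\tau\le1$. Each $X_i$ is regular, $X_i\equiv x_1^{(j)}+S_i\theta$, and $|X_i|\le B:=\max\{\|\boldsymbol x_1\|_\infty,\tau\}$. In particular (2) holds.

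Redefine $N^{(j)}(\ell)$ as the value of $S_i$ at the first $i$ with $X_i\in\ell J$. These variables are independent across users. Whenever they are all finite, the proof of Lemma 1 applies frame by frame.

*Step 2: candidate times.* Let $\ell=3/d_s$. Call $n\ge1$ a *candidate* for user $j$ if $x_1^{(j)}+n\theta$ lies in $\ell J$ modulo 1. For large $s$ we have $X_0\notin\ell J$, so a finite $N^{(j)}(\ell)$ must be a candidate. As $s\to\infty$, the first candidate tends to infinity by regularity. So does the least gap between candidates, since a gap $r$ satisfies $\|r\theta\|_{\mathbb T}<\ell$.

Fix $\boldsymbol p\in\Delta$ and an integer $M\ge1$. Let $n_j^*$ be the first candidate for user $j$ that is at least $Mp^{(j)}d_s$. By (R1),

$$Mp^{(j)}d_s\le n_j^*\le(Mp^{(j)}+1)d_s,\tag{5}$$

and at most $6(M+1)$ candidates are less than or equal to $n_j^*$.

*Step 3: hitting or missing a candidate.* Choose $n_0$ so that $T^{n_0}$ maps every regular point of $[-B,B]$ into $J$. Put $n_1=n_0+\tau$, $\pi=\Pr(G=1)$ and $c=\pi^{n_1}(1-\pi)$.

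For a candidate $n>n_1$, stop at the first $i$ with $S_i\ge n-n_1$, and let $r=n-S_i$. Then $n_0<r\le n_1$. Consider two continuations.

- The next $r$ lengths equal 1. Then $S_{i+r}=n$, and $X_{i+r}=T^rX_i$ is the point of $J$ congruent to $x_1^{(j)}+n\theta$. So $X_{i+r}\in\ell J$, and the candidate is *hit*.
- The next $r-1$ lengths equal 1 and the following length is at least 2. Then no partial sum equals $n$, and the candidate is *missed*.

Each continuation has conditional probability at least $c$, and is complete before the partial sums reach $n+\tau$.

*Step 4: conclusion.* Let $\mathcal F_i$ be generated by the first $i$ lengths of all users. For fixed $i$ and all large $s$, every candidate exceeds $i\tau+n_1$, and the gaps between candidates exceed $n_1+\tau$. We can then apply Step 3 to successive candidates, missing those before $n_j^*$ and hitting $n_j^*$. By independence across users, the event $E_s$ that $N^{(j)}(3/d_s)=n_j^*$ for all $j$ satisfies

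$$\Pr(E_s\mid\mathcal F_i)\ge c^{6m(M+1)}.$$

Let $E$ be the event that infinitely many $E_s$ occur. By the reverse Fatou lemma, $\Pr(E\mid\mathcal F_i)\ge c^{6m(M+1)}$ for every $i$. By Lévy's zero–one law the left-hand side tends almost surely to the indicator of $E$. Hence $\Pr(E)=1$.

On $E_s$, Lemma 1 and (5) give $\|\boldsymbol p_K-\boldsymbol p\|_\infty\le m/M$ at the time $K=\sum_jn_j^*\ge Md_s$. We conclude as in the proof of Theorem 1. ■

### H. Proof of Proposition 2

Take a run $(\boldsymbol\lambda_k,\boldsymbol z_k)_{k\ge1}$ with exact multipliers. It takes values in a compact set $Y$. Let $\Omega\subseteq Y^{\mathbb N}$ be the set of limit points of its time shifts, in the product topology. Then Ω is non-empty, compact and shift-invariant. Since $f$ and $\boldsymbol g$ are continuous, each element of Ω is again a run with exact multipliers. In a linear program it uses only vertices.

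A continuous map of a compact metric space has an invariant probability measure, and by Birkhoff's theorem the time averages of a continuous function converge almost everywhere for that measure [14]. So Ω contains a run $(\boldsymbol\nu_k,\boldsymbol y_k)_{k\ge1}$ for which the averages of $\boldsymbol y_k$ converge.

By the definition of Ω there is a $K$ with $\|\boldsymbol\lambda_K-\boldsymbol\nu_1\|_\infty\le\alpha\sigma_0$. Follow the original run before slot $K$, and from then on use $\boldsymbol\mu_{K+i}=\boldsymbol\nu_{i+1}$ and $\boldsymbol z_{K+i}=\boldsymbol y_{i+1}$. The sequences $\boldsymbol\lambda_{K+i}$ and $\boldsymbol\nu_{i+1}$ receive the same increments, and $[\cdot]^+$ is non-expansive. Their distance therefore remains at most $\alpha\sigma_0$. ■

### I. Proof of Theorem 5

Put $\theta_1=\frac2{11}$, $\theta_2=\frac4{11}$, $\eta=\frac1{30}$, and

$$w_k^{(j)}:=\frac{\lambda_k^{(j)}-1}{\alpha_k},\qquad\gamma_k:=1-\frac{\alpha_{k+1}}{\alpha_k}\sim\frac\rho k.$$

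Note that $\alpha_k\to0$. For $j=1,2$, a minimising vertex has $z_k^{(j)}=1$ if $w_k^{(j)}>\frac1{40}$, and $z_k^{(j)}=0$ if $w_k^{(j)}<-\frac1{40}$. Also $z_k^{(3)}=z_k^{(1)}z_k^{(2)}$. All statements below are for sufficiently large $k$.

*Step 1: range of $w$.* We claim that

$$\theta_j-1-\eta\le w_k^{(j)}\le\theta_j+\eta.\tag{6}$$

Drop the index $j$. While $w_k>\frac1{40}$ the multiplier falls by $(1-\theta)\alpha_k$ per slot. As $\sum\alpha_k=\infty$, we have $w_k\le\frac1{40}$ infinitely often. If $w_k\le\frac1{40}$, then $(1-\gamma_k)w_{k+1}\le\theta+\frac1{40}$. If $\frac1{40}<w_k\le\theta+\eta$, then $(1-\gamma_k)w_{k+1}\le2\theta-1+\eta$. In both cases $w_{k+1}\le\theta+\eta$, and the upper bound follows by induction.

In the same way $w_k\ge-\frac1{40}$ infinitely often, and in that case $(1-\gamma_k)w_{k+1}\ge\theta-1-\frac1{40}$. If $\theta-1-\eta\le w_k<-\frac1{40}$, then $(1-\gamma_k)w_{k+1}\ge2\theta-1-\eta$. This gives the lower bound.

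It follows that $\boldsymbol\lambda_k\to(1,1)$, the projection is inactive, and

$$w_{k+1}^{(j)}=w_k^{(j)}+\theta_j-z_k^{(j)}+\gamma_kw_{k+1}^{(j)}.\tag{7}$$

*Step 2: drift of the relative phase.* Consider a block of 11 consecutive slots starting at $k$. By (7), the values of $w^{(j)}$ in the block are within $O(1/k)$ of eleven points of $w_k^{(j)}+\frac1{11}\mathbb Z$ that are distinct modulo 1. The mean of eleven such points is at least $\frac5{11}$ above their minimum and at least $\frac5{11}$ below their maximum. By (6), the block mean of $w^{(j)}$ is therefore within $\eta+\frac1{22}+o(1)$ of $\theta_j-\frac12$.

Since $2\theta_1=\theta_2$ and $3(\eta+\frac1{22})<\frac14$, the block mean of $2w^{(1)}-w^{(2)}$ is less than $-\frac14$.

Start a real sequence $\psi_k$ at the value $2w_k^{(1)}-w_k^{(2)}$ for some large $k$, and continue it by

$$\psi_{k+1}=\psi_k+\gamma_k\big(2w_{k+1}^{(1)}-w_{k+1}^{(2)}\big).$$

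By (7), $\psi_k\equiv2w_k^{(1)}-w_k^{(2)}$. By (6), $|\psi_{k+1}-\psi_k|\le4\rho/k$. Over each block ψ falls by at least $2\rho/k$, so $\psi_k\to-\infty$.

Thus for every real $y$ there are infinitely many $k$ with $\|\psi_k-y\|_{\mathbb T}\le\eta/2$. For these $k$, with $\delta:=\eta/(8\rho)$,

$$\|\psi_i-y\|_{\mathbb T}\le\eta\qquad\text{for }k\le i<(1+\delta)k.\tag{8}$$

*Step 3: two kinds of window.* First take $y=\frac12$. If $z_i^{(3)}=1$, then $-\eta\le w_i^{(j)}\le\theta_j+\eta$ for both $j$. Hence $|2w_i^{(1)}-w_i^{(2)}|\le\frac4{11}+3\eta<\frac12-\eta$, which contradicts (8). So $z_i^{(3)}=0$ throughout these windows.

Now take $y=0$. Every block in such a window contains a slot $i$ with $w_i^{(1)}\equiv t$ for some $t\in[\frac1{22}-o(1),\frac3{22}+o(1)]$. Since $\frac3{22}<\theta_1-\eta$, (6) forces $w_i^{(1)}=t>\frac1{40}$.

By (8), $w_i^{(2)}\equiv t'$ for some $t'\in[\frac1{11}-\eta-o(1),\frac3{11}+\eta+o(1)]$. Since $\frac3{11}+\eta<\theta_2-\eta$, (6) forces $w_i^{(2)}=t'>\frac1{40}$. Hence $z_i^{(3)}=1$.

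The weighted mean of $z^{(3)}$ is therefore 0 on infinitely many windows, and at least $\frac1{11}-o(1)$ on infinitely many others. By Lemma 3, $\boldsymbol z_k^\beta$ does not converge. ■
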